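\documentclass[10pt]{scrartcl}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1.}\ }

\begin{document}

\title{How Heterogeneous Can a Cluster Ensemble Be?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The homogeneity of a sample of partitions is the largest fraction of the sample that has a unique mean partition. We ask how small this fraction can be. Criteria based on small balls or on pairwise alignment can guarantee only a fraction that is exponentially small in the number $m$ of data points. We show that the true order is polynomial. For two clusters, every sample splits into at most $m$ sub-samples with unique means, which determines the worst case exactly. For $\ell$ clusters, every sample of hard partitions has homogeneity at least $m^{-C(\ell)}$, and a sub-sample meeting this bound can be found, together with its mean, in polynomial time. The bound extends to soft partitions with a loss that is polynomial in the number of bits of the membership values. Explicit samples show that $C(\ell)$ must grow at least linearly. Hence the worst-case homogeneity of hard partitions is at least inverse polynomial in $m$ if and only if the number of clusters is bounded.
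\end{abstract}

\section{Introduction}

Consensus clustering merges several partitions of one dataset into a single partition. A common choice for the result is a mean partition, which minimizes the sum of squared distances to the sample \cite{Dimitriadou2002,Jain2016b}. Since clusters carry no labels, a sample can have several means.

Jain \cite{Jain2016} quantified this defect by the homogeneity $H$, the largest fraction of the sample that has a unique mean. He proved uniqueness for samples inside a small ball, derived a computable lower bound on $H$, and noted that the worst possible value for $n$ partitions is $1/n$. This leaves a basic question. \emph{If the number $m$ of data points and the number $\ell$ of clusters are given, what fraction of an arbitrary sample can always be retained so that the mean is unique?}

Later work on uniqueness does not answer this question. Mixon, Needham and Willey \cite{Mixon2026} show that means in orbit spaces of finite groups are generically unique and NP-hard to compute. They certify optimality by pairwise alignment, and by a semidefinite certificate that they analyze for Gaussian data modulo sign. Cao and Monod \cite{Cao2022} give a geometric uniqueness condition for persistence diagrams. Uniqueness can also be enforced by adding one of the means to the sample \cite{Hundrieser2026}; see \cite{Huckemann2026} for the effect of such perturbations in general. These results assume favorable data or allow new points. Hard partitions are not generic, and homogeneity permits only deletions. To our knowledge, the best available guarantee for hard partitions is of the exponential order of the trivial bound $H\ge \ell^{-m}$, which keeps the copies of the most frequent partition.

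We obtain the following results:
\begin{enumerate}
\item \emph{Two clusters}. Every sample splits into at most $m$ sub-samples with unique means. The minimum of $H$ over samples of size $n$ is $\lceil n/m\rceil/n$.
\item \emph{A polynomial lower bound}. Every sample of hard partitions satisfies $H\ge m^{-O(\ell^4\log\ell)}$. A corresponding sub-sample and its mean can be computed in polynomial time. This is the main result, and it extends to soft partitions of finite precision.
\item \emph{Upper bounds}. The exponent is at least $\lfloor(\ell-1)/2\rfloor$ for hard partitions and at least $\ell-1$ for soft partitions.
\item \emph{Limits of pairwise alignment}. No criterion that requires pairwise alignment can guarantee more than an exponentially small fraction, even for two clusters.
\end{enumerate}

Section \ref{sec:spaces} fixes the setting, Section \ref{sec:results} states and discusses the results, and Section \ref{sec:conclusion} lists what remains open. All proofs are in the appendix.

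\section{Partition Spaces}\label{sec:spaces}

This section recalls the framework of \cite{Jain2016} and adds the notion of precision.

\subsection{Partitions}

Let $2\le\ell\le m$, and let $\cX$ be the set of matrices in $[0,1]^{\ell\times m}$ whose columns sum to one. Rows stand for clusters and columns for data points. The group $\Pi$ of $(\ell\times\ell)$-permutation matrices acts on $\cX$ from the left. A \emph{partition} $X$ is an orbit of this action, and its elements $\vec X\in X$ are its \emph{representations}. We write $\cP_{\ell,m}$ for the set of all (soft) partitions and $\cP^+_{\ell,m}$ for the subset of \emph{hard} partitions, whose entries are $0$ or $1$. Empty clusters are allowed. With the Euclidean inner product and norm on matrices, the distance of two partitions is
\[
\delta(X,Y)=\min\{\norm{\vec X-\vec Y} : \vec X\in X,\ \vec Y\in Y\}.
\]

Let $b\ge0$ be an integer. A partition has \emph{precision} $b$ if any two of its rows are either equal or differ by at least $2^{-b}$ in some entry. Hard partitions have precision $0$. Partitions whose membership values are multiples of $2^{-b}$ have precision $b$.

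\subsection{Means and Homogeneity}

Let $\cS_n=(X_1,\dots,X_n)$ be a sample of partitions, with repetitions allowed. We identify sub-samples with non-empty index sets $T\subseteq\{1,\dots,n\}$. A \emph{mean partition} of $T$ is a minimizer of $\sum_{i\in T}\delta(X_i,Z)^2$ over $Z\in\cP_{\ell,m}$. The sub-sample is \emph{homogeneous} if it has only one mean partition, and \emph{heterogeneous} otherwise. The \emph{homogeneity} of the sample is
\[
H(\cS_n)=\max\{|T|/n : T\text{ is homogeneous}\}.
\]
We denote by $\eta(\ell,m)$ the infimum of $H$ over samples of all sizes from $\cP_{\ell,m}$, and by $\eta^+(\ell,m)$ the infimum over samples from $\cP^+_{\ell,m}$.

\section{Worst-Case Homogeneity}\label{sec:results}

We first settle the case of two clusters. We then give a condition of uniqueness for any number of clusters and show that every sample has a large sub-sample satisfying it. Finally, we construct samples of low homogeneity and compare with pairwise alignment.

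\subsection{Two Clusters}

A partition with two clusters is determined by the difference $\vec v\in[-1,1]^m$ of its rows, up to sign. A sample is homogeneous exactly when the longest of the sums $\sum_i\pm\vec v_i$ is unique up to sign.

\begin{theorem}\label{thm:two}\
\begin{enumerate}
\item Every sample from $\cP_{2,m}$ is a disjoint union of at most $m$ homogeneous sub-samples.
\item The minimum of $H$ over samples of size $n$ from $\cP_{2,m}$ is $\lceil n/m\rceil/n$. In particular, $\eta(2,m)=1/m$. If a Hadamard matrix of order $m$ exists, the minimum is attained by hard partitions.
\end{enumerate}
\end{theorem}

Thus, for two clusters, the value $H=1/n$ occurs if and only if $n\le m$.

Contrary to a remark in \cite{Jain2016}, sub-samples of homogeneous samples need not be homogeneous. The vectors $(1,0)$, $(0,1)$, $(1,1)$ form a homogeneous sample, while the first two do not. A deletion that resolves one tie can therefore create another. The proof of Theorem \ref{thm:two} controls this through the fact that every tie splits the sample into two parts with orthogonal sums. For more clusters we need a different approach.

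\subsection{A Condition of Uniqueness}

The next condition compares each sample partition with the average rather than with the other sample partitions. A \emph{pair} is a tuple $e=(a,c)$ with $1\le a<c\le\ell$. For a matrix $\vec X$ with rows $\vec x_1,\dots,\vec x_\ell$, we put $\vec X^e=\vec x_a-\vec x_c\in\R^m$.

\begin{proposition}\label{prop:cert}
Let $\vec X_i\in X_i$, $i\in T$, be representations with average $\vec M$ and residuals $\vec Z_i=\vec X_i-\vec M$. Suppose that for all pairs $e,f$,
\begin{align}
|\ip{\vec M^e}{\vec Z_i^f}|&\le\frac{1}{4\ell}\norm{\vec M^e}\norm{\vec M^f}
&&\text{for all } i\in T,\tag{C1}\\
\frac1{|T|}\sum_{i\in T}\ip{\vec v}{\vec Z_i^f}^2&\le\frac1{8\ell}\norm{\vec M^f}^2
&&\text{for all unit vectors }\vec v\in\R^m.\tag{C2}
\end{align}
Then $T$ is homogeneous and $\vec M$ represents its mean partition.
\end{proposition}

The residuals may be much longer than the vectors $\vec M^e$, provided they are spread over many directions. Combining a pointwise bound with a spectral bound is a familiar device in optimality certificates for synchronization \cite{Bandeira2017}; see \cite{Mixon2026} for certificates in orbit spaces. What matters about the present form is that each pair of clusters is measured on its own scale. This allows us to enforce the condition by deletions alone.

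\subsection{A Polynomial Lower Bound}

We now state the main result. Put
\[
N=\binom{\ell}{2},\qquad p=2^{10}\ell^2\lceil5\log_2\ell\rceil .
\]

\begin{theorem}\label{thm:main}
Every sample of $n$ partitions of precision $b$ from $\cP_{\ell,m}$ has a homogeneous sub-sample $T$ with
\[
\frac{|T|}{n}\ \ge\ \frac12\,(b+1)^{-N}(4m)^{-(p+1)N}.
\]
In particular, $\eta^+(\ell,m)\ge m^{-O(\ell^4\log\ell)}$. For rational membership values, such a sub-sample and its mean partition can be computed in time polynomial in the size of the input, with $\ell$ part of the input.
\end{theorem}

The proof has two stages. The first selects a sub-sample that maximizes its size times a power of the margins by which its clusters are separated. Maximality forces the sub-sample to be concentrated in every direction. This is a density increment argument in the spirit of the reweighting method of Barak, Kothari and Steurer \cite{Barak2017}. We use margins because they cannot decrease under deletions, so progress for one pair of clusters is never lost for another. The second stage removes partitions that obstruct (C1), much like filtering in robust mean estimation \cite{Diakonikolas2019}. Each removal moves the average and may force further removals. We show that this cascade stops before half of the sub-sample is gone.

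Without a bound on the precision, we can prove only an exponential bound. It still shows that $H$ is bounded away from zero independently of the sample size.

\begin{proposition}\label{prop:soft}
We have $\eta(\ell,m)\ge(7\ell)^{-\ell\cdot\ell!\cdot m}$.
\end{proposition}

\subsection{Samples of Low Homogeneity}

The following samples are as heterogeneous as possible: every sub-sample with at least two members has several means.

\begin{theorem}\label{thm:upper}
There is a sample $\cS_n$ with $H(\cS_n)=1/n$
\begin{enumerate}
\item from $\cP_{\ell,m}$, of precision $\lceil\log_2\ell\rceil$ and size $n=\lfloor m/(\ell-1)\rfloor^{\ell-1}$;
\item from $\cP^+_{\ell,m}$, of size $n=\lfloor m/(2r)\rfloor^{r}$, for every integer $1\le r<\ell/2$.
\end{enumerate}
\end{theorem}

Hence the exponent of $m$ in Theorem \ref{thm:main} has to grow at least linearly with $\ell$. Combining Theorem \ref{thm:main} for bounded $\ell$ with Theorem \ref{thm:upper}(2) for arbitrarily large fixed $r$ gives a dichotomy.

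\begin{corollary}
Let $2\le\ell(m)\le m$. Then $1/\eta^+(\ell(m),m)$ is bounded by a polynomial in $m$ if and only if the sequence $\ell(m)$ is bounded.
\end{corollary}

\subsection{Homogeneity vs.~Alignment}

Following \cite{Mixon2026}, we call a sub-sample \emph{alignable} if it has representations with $\norm{\vec X_i-\vec X_j}=\delta(X_i,X_j)$ for all $i,j$. The computable lower bound of \cite{Jain2016}, the $\alpha$-homogeneity $h^*$, is the largest fraction of the sample within distance $\alpha_Z/4$ of a sample partition $Z$. Here $\alpha_Z=\min_{\vec P\ne\vec I}\norm{\vec Z-\vec{PZ}}$ is the degree of asymmetry.

\begin{proposition}\label{prop:align}
Let $m$ be divisible by $4$, and let $\cS_n$ contain each partition of $\cP^+_{2,m}$ once. Then every alignable sub-sample has at most $2n\exp(-m/8)$ members, and $h^*(\cS_n)\le2\exp(-m/8)$.
\end{proposition}

This sample has $H\ge1/m$ by Theorem \ref{thm:two}. So $h^*$ can underestimate $H$ by an exponential factor, whereas for hard partitions and fixed $\ell$ the bound computed in Theorem \ref{thm:main} is always within a polynomial factor of $H$. Moreover, the sub-samples in Theorems \ref{thm:two} and \ref{thm:main} cannot be alignable in general.

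\section{Conclusion}\label{sec:conclusion}

With a bounded number of clusters, an inverse polynomial fraction of any ensemble of hard partitions has a unique and efficiently computable mean, however diverse the ensemble is. With an unbounded number of clusters, no such guarantee holds. For two clusters, we determined the worst case exactly.

Two gaps remain. First, for $\ell\ge3$ we have located the optimal exponent only between $\Omega(\ell)$ and $O(\ell^4\log\ell)$, and the constants in Theorem \ref{thm:main} are far too large for numerical use. Second, for $\ell\ge3$ we do not know whether the dependence on the precision can be removed, that is, whether $\eta(\ell,m)$ itself is inverse polynomial in $m$.

\appendix

\section{Preliminaries}

We need two lemmas. The first is a well-known description of mean partitions \cite{Dimitriadou2002,Jain2016b,Mixon2026}.

\begin{lemma}\label{lem:mean}
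The representations of the mean partitions of $T$ are exactly the averages of those choices $\vec X_i\in X_i$, $i\in T$, that maximize $\norm{\sum_{i\in T}\vec X_i}$.
\end{lemma}

\begin{proof}
For representations with average $\vec M\in\cX$ and any $\vec Z\in\cX$,
\[
\sum_{i\in T}\norm{\vec X_i-\vec Z}^2=\sum_{i\in T}\norm{\vec X_i}^2-|T|\norm{\vec M}^2+|T|\norm{\vec Z-\vec M}^2 .
\]
The first term on the right does not depend on the choice of representations. Now minimize jointly over the representations and $\vec Z$.
\end{proof}

The second lemma passes from pairs of clusters to arbitrary permutations.

\begin{lemma}\label{lem:cycle}
Let $\vec X,\vec Y,\vec Z\in\R^{\ell\times m}$ and $\kappa\ge0$ satisfy $|\ip{\vec X^e}{\vec Z^f}|\le\kappa\norm{\vec X^e}\norm{\vec Y^f}$ for all pairs $e,f$. Then, for all $\vec P\in\Pi$,
\[
|\ip{\vec X-\vec{PX}}{\vec Z}|\le\frac{\kappa\ell}{2}\,\norm{\vec X-\vec{PX}}\,\norm{\vec Y-\vec{PY}}.
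\]
\end{lemma}

\begin{proof}
Let $\gamma$ be the permutation such that $\vec P$ moves row $\gamma(a)$ to position $a$. For a cycle $\Gamma$ of $\gamma$, put $L_\Gamma(\vec X)=\sum_{a\in\Gamma}\norm{\vec x_a-\vec x_{\gamma(a)}}$ and fix $c\in\Gamma$. The vectors $\vec x_a-\vec x_{\gamma(a)}$, $a\in\Gamma$, sum to zero. So the contribution of $\Gamma$ to the inner product is
\[
\sum_{a\in\Gamma}\ip{\vec x_a-\vec x_{\gamma(a)}}{\vec z_a-\vec z_c}.
\]
Following the shorter way around the cycle gives $\norm{\vec y_a-\vec y_c}\le L_\Gamma(\vec Y)/2$. Hence the contribution has absolute value at most $\kappa L_\Gamma(\vec X)L_\Gamma(\vec Y)/2$. We have $\sum_\Gamma L_\Gamma(\vec X)^2\le\ell\norm{\vec X-\vec{PX}}^2$, and likewise for $\vec Y$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:two}}

\step{1}
A representation with row difference $\vec v_i$ has rows $(\vec 1\pm\vec v_i)/2$. Therefore
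\[
2\,\Big\lVert\sum_{i\in T}\vec X_i\Big\rVert^2=m|T|^2+\Big\lVert\sum_{i\in T}\vec v_i\Big\rVert^2 .
\]
Let $g(T)$ be the maximum of $\norm{\sum_{i\in T}\varepsilon_i\vec v_i}^2$ over all signs $\varepsilon_i$. By Lemma \ref{lem:mean}, $T$ is homogeneous if and only if the sum attaining $g(T)$ is unique up to sign. Zero vectors can be added to any sub-sample without affecting this property, and a sample of zero vectors is homogeneous. So we may assume that all $\vec v_i$ are non-zero. Averaging over the signs then gives $g(T)\ge\sum_{i\in T}\norm{\vec v_i}^2>0$.

\step{2}
We show by induction on $|T|$ that $T$ is a disjoint union of homogeneous sets $T_1,\dots,T_k$ with
\begin{equation}\label{eq:split}
g(T)\le g(T_1)+\dots+g(T_k).
\end{equation}
If $T$ is homogeneous, take $k=1$. Otherwise, two optimal sign vectors have sums $\vec s\ne\pm\vec s'$. Let $A$ and $B$ be the sets of indices where these sign vectors agree and disagree. Both are non-empty. We can write $\vec s=\vec s_A+\vec s_B$ and $\vec s'=\vec s_A-\vec s_B$, where $\vec s_A$ and $\vec s_B$ are signed sums over $A$ and $B$. The parallelogram law gives
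\[
g(T)=\norm{\vec s_A}^2+\norm{\vec s_B}^2\le g(A)+g(B).
\]
Apply the induction hypothesis to $A$ and $B$.

\step{3}
Let $\vec s_j\ne\vec 0$ be a signed sum attaining $g(T_j)$. The function $\varepsilon\mapsto\norm{\sum_j\varepsilon_j\vec s_j}^2$ on $\{\pm1\}^k$ is at most $g(T)$ everywhere. Its average is $\sum_jg(T_j)$, which is at least $g(T)$ by \eqref{eq:split}. So the function is constant, and the coefficient $2\ip{\vec s_j}{\vec s_{j'}}$ of $\varepsilon_j\varepsilon_{j'}$ vanishes for $j\ne j'$. Thus $\vec s_1,\dots,\vec s_k$ are non-zero and pairwise orthogonal in $\R^m$, whence $k\le m$. This proves the first assertion and $H\ge\lceil n/m\rceil/n$.

\step{4}
Take pairwise orthogonal non-zero vectors $\vec u_1,\dots,\vec u_m\in[-1,1]^m$ and form a sample of size $n$ that uses each at most $\lceil n/m\rceil$ times. The longest sums of a sub-sample with multiplicities $n_j$ are the vectors $\sum_j\pm n_j\vec u_j$. So the sub-sample is homogeneous only if a single $n_j$ is positive. This gives $H\le\lceil n/m\rceil/n$. If the $\vec u_j$ are the rows of a Hadamard matrix, the partitions are hard. \qed

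\subsection{Proof of Prop.~\ref{prop:cert}}

Write $\E_i$ and $\E_j$ for averages over $T$. For arbitrary $\vec P_i\in\Pi$, the average of the matrices $\vec P_i\vec X_i$ is $\vec U+\vec V$, where $\vec U=\E_i\vec P_i\vec M$ and $\vec V=\E_i\vec P_i\vec Z_i$. Put
\[
\Delta=\E_i\E_j\norm{\vec P_i\vec M-\vec P_j\vec M}^2 .
\]
Expanding the square shows that $\norm{\vec U}^2=\norm{\vec M}^2-\Delta/2$.

\step{1}
By (C1) and Lemma \ref{lem:cycle} with $\vec X=\vec Y=\vec M$, we have $|\ip{\vec M-\vec{PM}}{\vec Z_i}|\le\frac18\norm{\vec M-\vec{PM}}^2$ for all $\vec P$ and $i$. Since $\E_i\vec Z_i=\vec 0$, it follows that
\[
\ip{\vec U}{\vec V}=\E_i\E_j\ip{\vec P_i^{-1}\vec P_j\vec M-\vec M}{\vec Z_i}\le\Delta/8 .
\]

\step{2}
Fix $j$ and put $\vec R_i=\vec P_j^{-1}\vec P_i$. Then $\vec P_j^{-1}\vec V=\E_i(\vec R_i\vec Z_i-\vec Z_i)$. Let $T_{ac}$ be the set of $i\in T$ for which $\vec R_i$ moves row $c$ to position $a$, and let $q_{ac}=|T_{ac}|/|T|$. Row $a$ of $\vec P_j^{-1}\vec V$ equals
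\[
\sum_{c\ne a}\E_i\big[1_{T_{ac}}(i)\,(\vec z_{i,c}-\vec z_{i,a})\big],
\]
where $\vec z_{i,a}$ is row $a$ of $\vec Z_i$. By Cauchy--Schwarz and (C2), the inner product of the $c$-th term with any unit vector is at most $\sqrt{q_{ac}/(8\ell)}\,\norm{\vec m_c-\vec m_a}$. The same bound therefore holds for its norm. There are fewer than $\ell$ terms, so the squared norm of row $a$ is at most $\frac18\sum_cq_{ac}\norm{\vec m_c-\vec m_a}^2$. Summing over $a$ gives
\[
\norm{\vec V}^2\le\tfrac18\,\E_i\norm{\vec R_i\vec M-\vec M}^2=\tfrac18\,\E_i\norm{\vec P_i\vec M-\vec P_j\vec M}^2 .
\]
Averaging over $j$ yields $\norm{\vec V}^2\le\Delta/8$.

\step{3}
Together, these estimates give
\[
\norm{\vec U+\vec V}^2\le\norm{\vec M}^2-\frac\Delta2+\frac\Delta4+\frac\Delta8=\norm{\vec M}^2-\frac\Delta8 .
\]
So the given representations are optimal in Lemma \ref{lem:mean}, and every optimal choice has $\Delta=0$. In that case $\vec V=\vec 0$ and $\vec U=\vec P_j\vec M$ for any $j$. Hence every optimal average represents the same partition as $\vec M$. \qed

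\subsection{Proof of Theorem \ref{thm:main}}

Parts 1 and 2 select a concentrated sub-sample. Parts 3 and 4 trim it until Prop.~\ref{prop:cert} applies. Part 5 gives the algorithm. Throughout, $\vec X_i\in X_i$ are arbitrary fixed representations.

\step{1}
We assign to each index $i$ and pair $e$ a type. If $\vec X_i^e=\vec 0$, the type is \emph{zero}. Otherwise, it consists of the first position at which $\vec X_i^e$ has an entry of largest absolute value, the sign of this entry, and the integer $j$ with $2^{-j}\le\norm{\vec X_i^e}_\infty<2^{1-j}$. Since $0\le j\le b$, there are at most $4m(b+1)$ types. Thus there is a set $S_0$ of indices with
\[
|S_0|\ge n\,(4m(b+1))^{-N}
\]
on which the type of each pair is constant. Let $E$ be the set of pairs whose type on $S_0$ is not zero. For any sub-sample of $S_0$, the instances of (C1) and (C2) that involve a pair outside $E$ read $0\le0$. From now on, $e$ and $f$ range over $E$.

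For non-empty $S\subseteq S_0$, define the \emph{margin} $\phi_e(S)$ as the distance from the origin to the convex hull of $\{\vec X_i^e:i\in S\}$. Margins do not decrease when $S$ shrinks. If $j$ is the integer in the type of $e$, then
\[
2^{-j}\le\phi_e(S_0)\le\phi_e(S)\le2^{1-j}\sqrt m .
\]
The first inequality holds because, at one common position, all $\vec X_i^e$ have entries of the same sign and of absolute value at least $2^{-j}$. Define
\[
\Psi(S)=|S|\prod_{e\in E}\phi_e(S)^{2p}.
\]
Every $S$ with $\Psi(S)\ge\Psi(S_0)$ satisfies
\begin{equation}\label{eq:size}
|S|\ge|S_0|\,(4m)^{-pN}\ge n\,(b+1)^{-N}(4m)^{-(p+1)N}.
\end{equation}

\step{2}
Let $S$ maximize $\Psi$. Let $\nu$ be the uniform probability measure on $S$, and write $\E$ for the average over $i\in S$. Put $\vec y_i^e=\vec X_i^e/\phi_e(S)$. Let $\vec u^e$ be the point of least norm in the convex hull of $\{\vec y_i^e:i\in S\}$, and put $\vec\xi_i^e=\vec y_i^e-\vec u^e$. Then $\norm{\vec u^e}=1$, and minimality of $\vec u^e$ gives $\ip{\vec u^e}{\vec\xi_i^e}\ge0$ for all $i\in S$.

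Fix $f$, a unit vector $\vec v$ and $t>0$. Suppose that $A=\{i\in S:\ip{\vec v}{\vec\xi_i^f}\ge t\}$ is non-empty. Every point $\vec u^f+\vec\xi$ in the convex hull of $\{\vec y_i^f:i\in A\}$ satisfies $\ip{\vec u^f}{\vec\xi}\ge0$ and $\norm{\vec\xi}\ge\ip{\vec v}{\vec\xi}\ge t$. Hence $\phi_f(A)^2\ge(1+t^2)\phi_f(S)^2$. The other margins do not decrease, so
\[
\Psi(S)\ge\Psi(A)\ge\nu(A)\,(1+t^2)^p\,\Psi(S).
\]
Applying this to $\vec v$ and $-\vec v$ gives the tail bound
\begin{equation}\label{eq:tail}
\nu\big\{i:|\ip{\vec v}{\vec\xi_i^f}|\ge t\big\}\le2(1+t^2)^{-p}.
\end{equation}
With $\sigma^2=2/(p-1)$, integration yields
\begin{equation}\label{eq:var}
\E\ip{\vec v}{\vec\xi_i^f}^2\le\int_0^\infty2(1+s)^{-p}\,ds=\sigma^2\le\frac1{16\ell}.
\end{equation}

\step{3}
Put $\tau=1/(16\ell)$, $T_0=S$ and $\vec\mu_{-1}^e=\vec 0$. For $k=0,1,\dots$, let $\vec\mu_k^e$ be the average of $\vec y_i^e$ over $T_k$, let $\vec d_k^e=\vec\mu_k^e-\vec\mu_{k-1}^e$, and define
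\[
D_k=\big\{i\in T_k:|\ip{\vec d_k^e}{\vec\xi_i^f}|>\tau2^{-k}\text{ for some }e,f\big\},\qquad T_{k+1}=T_k\setminus D_k .
\]
We prove by induction on $k$ that
\begin{equation}\label{eq:ind}
\norm{\vec d_k^e}\le2\cdot4^{-k}\ \text{ for all }e,\qquad \nu(D_k)\le\tfrac14\cdot32^{-k},\qquad\nu(T_{k+1})\ge\tfrac12 .
\end{equation}
For $k=0$, the first bound holds because \eqref{eq:var} gives $\norm{\vec\mu_0^e}\le1+\sigma\le2$.

Assume that the first bound holds for $k$ and that all three hold for smaller indices. Put $x=\tau^2/4=2^{-10}\ell^{-2}$. Apply \eqref{eq:tail} to the direction of each non-zero $\vec d_k^e$, with $t=\tau2^{k-1}$. A union bound over $e$ and $f$ gives
\[
\nu(D_k)\le2N^2(1+4^kx)^{-p}.
\]
Since $0\le x\le1$, convexity gives $(1+x)^{k+1}\le1+(2^{k+1}-1)x\le1+4^kx$, and also $(1+x)^p\ge2^{px}\ge\ell^5$. Therefore
\[
\nu(D_k)\le\tfrac12\,\ell^4\,\ell^{-5(k+1)}\le\tfrac14\cdot32^{-k}.
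\]
This is the second bound. The third follows by summing a geometric series.

It remains to bound $\vec d_{k+1}^e$. An average minimizes the sum of squared deviations. Hence, for every unit vector $\vec v$,
\begin{equation}\label{eq:vark}
\E\big[1_{T_k}(i)\ip{\vec v}{\vec y_i^e-\vec\mu_k^e}^2\big]\le\E\big[1_{T_k}(i)\ip{\vec v}{\vec\xi_i^e}^2\big]\le\sigma^2 .
\end{equation}
The vectors $\vec y_i^e-\vec\mu_k^e$ sum to zero over $T_k$, so
\[
\nu(T_{k+1})\,\vec d_{k+1}^e=-\E\big[1_{D_k}(i)(\vec y_i^e-\vec\mu_k^e)\big].
\]
By Cauchy--Schwarz and \eqref{eq:vark}, the right side has norm at most $\sigma\sqrt{\nu(D_k)}$. Thus
\[
\norm{\vec d_{k+1}^e}\le2\sigma\sqrt{\nu(D_k)}\le\sigma4^{-k}\le2\cdot4^{-(k+1)},
\]
which completes the induction.

\step{4}
Let $K$ be the first index with $D_K=\emptyset$, and put $T=T_K$. Then $|T|\ge|S|/2$, so $T$ has the required size by \eqref{eq:size}. No $i\in T$ lies in any of $D_0,\dots,D_K$. Since $\vec\mu_K^e=\sum_{k=0}^K\vec d_k^e$, we obtain $|\ip{\vec\mu_K^e}{\vec\xi_i^f}|\le2\tau$ for all $i\in T$. The vector $\vec y_i^f-\vec\mu_K^f$ is $\vec\xi_i^f$ minus the average of these vectors over $T$. Consequently,
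\[
|\ip{\vec\mu_K^e}{\vec y_i^f-\vec\mu_K^f}|\le4\tau=\frac1{4\ell}\qquad(i\in T).
\]
Moreover, \eqref{eq:vark} gives
\[
\frac1{|T|}\sum_{i\in T}\ip{\vec v}{\vec y_i^f-\vec\mu_K^f}^2\le2\sigma^2\le\frac1{8\ell}
\]
for every unit vector $\vec v$. In the notation of Prop.~\ref{prop:cert}, we have $\vec M^e=\phi_e(S)\vec\mu_K^e$ and $\vec Z_i^f=\phi_f(S)(\vec y_i^f-\vec\mu_K^f)$. Also $\phi_e(S)\le\norm{\vec M^e}$ by the definition of the margin. So the last two displays imply (C1) and (C2). Hence $T$ is homogeneous, and the average of the $\vec X_i$, $i\in T$, represents its mean.

\step{5}
For the algorithm, we replace the maximization of $\Psi$ by a local search that starts at $S=S_0$. Convex quadratic programs with rational data can be solved exactly in polynomial time \cite{Kozlov1980}. So the rational quantities $\phi_e(S)\vec u^e$, $\phi_e(S)^2$ and $\Psi(S)$ are computable in polynomial time. Note that $p$ and $N$ are polynomial in $\ell$.

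To \emph{test} a non-zero rational vector $\vec v$, evaluate $\Psi$ on the at most $2nN$ sets
\[
\{j\in S:\pm\ip{\vec v}{\vec X_j^f-\vec X_i^f}\ge0\},\qquad i\in S,\ f\in E .
\]
If one value exceeds $\Psi(S)$, replace $S$ by that set and restart. Otherwise $\vec v$ \emph{passes}. The tested sets include all sets $A$ that Part 2 uses for $\pm\vec v/\norm{\vec v}$. So if $\vec v$ passes, then \eqref{eq:tail} and \eqref{eq:var} hold in its direction.

Given $S$, first check by symmetric Gaussian elimination whether each rational matrix $\sigma^2\vec I-\E\,\vec\xi_i^f(\vec\xi_i^f)^{\top}$ is positive semidefinite. If one is not, the elimination produces a rational vector whose direction violates \eqref{eq:var}, and testing it causes a restart. If all are, then \eqref{eq:var} holds in every direction. In that case run Part 3, testing each non-zero rational vector $\phi_e(S)\vec d_k^e$ before forming $D_k$. Parts 3 and 4 use \eqref{eq:tail} only in these directions. So a run without restart returns a homogeneous set $T$ with $|T|\ge|S|/2$.

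Since $\Psi$ only increases, \eqref{eq:size} remains valid. Each restart shrinks $S$, so there are at most $n$ runs, each with at most $n$ rounds. The comparisons defining $D_k$ become rational after squaring. All numbers have polynomial length, because each is computed directly from a bounded number of subsets of the input. \qed

\subsection{Proof of Prop.~\ref{prop:soft}}

\step{1}
By the usual volume bound, the unit sphere of $\R^{\ell\times m}$ is covered by at most $(1+6\ell)^{\ell m}$ balls of radius $1/(3\ell)$. Divide it accordingly into cells of diameter at most $2/(3\ell)$. Fix representations $\vec X_i$. For each $\vec P\in\Pi$, record whether $\vec X_i-\vec P\vec X_i$ is zero and, if it is not, the cell containing its direction. There are at most $(7\ell)^{\ell\cdot\ell!\cdot m}$ possible records. It suffices to show that a set $T$ of indices with the same record is homogeneous.

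\step{2}
Let $i,j\in T$ and $\vec P\vec X_i\ne\vec X_i$. Then also $\vec P\vec X_j\ne\vec X_j$. Choose positive multiples $\vec X$ of $\vec X_i$ and $\vec X'$ of $\vec X_j$ with $\norm{\vec X-\vec{PX}}=\norm{\vec X'-\vec P\vec X'}=1$. Lemma \ref{lem:cycle} with $\vec Y=\vec Z=\vec X'-\vec X$ and $\kappa=1$ gives
\[
\ip{\vec X-\vec{PX}}{\vec X'}=\frac12+\ip{\vec X-\vec{PX}}{\vec X'-\vec X}\ge\frac12-\frac\ell2\cdot\frac2{3\ell}>0 .
\]
Thus $\ip{\vec P\vec X_i}{\vec X_j}<\ip{\vec X_i}{\vec X_j}$. For arbitrary $\vec P_i\in\Pi$, it follows that
\[
\Big\lVert\sum_{i\in T}\vec P_i\vec X_i\Big\rVert^2=\sum_{i,j\in T}\ip{\vec P_j^{-1}\vec P_i\vec X_i}{\vec X_j}\le\Big\lVert\sum_{i\in T}\vec X_i\Big\rVert^2,
\]
with equality only if $\vec P_i\vec X_i=\vec P_j\vec X_i$ for all $i,j$. In that case $\sum_i\vec P_i\vec X_i=\vec P_j\sum_i\vec X_i$. By Lemma \ref{lem:mean}, $T$ is homogeneous. \qed

\subsection{Proof of Theorem \ref{thm:upper}}

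Part 1 gives a general construction. Parts 2 and 3 specialize it. For $A\subseteq\{1,\dots,\ell\}$, let $\vec 1_A\in\R^\ell$ be the indicator vector of $A$.

\step{1}
Suppose that $\vec C\in\R^{\ell\times m}$, $\vec w_k\in\R^\ell$, $\vec v_{kj}\in\R^m$ and $\vec R_k\in\Pi$, for $1\le k\le r$ and $1\le j\le d$, have these properties:
\begin{enumerate}
\item[(a)] The $rd$ vectors $\vec v_{kj}$ are non-zero and pairwise orthogonal.
\item[(b)] $\vec C\vec v_{kj}$ is orthogonal to $\vec P\vec w_k$ for all $k$, $j$ and $\vec P\in\Pi$.
\item[(c)] $\vec R_k$ fixes $\vec C$ and every $\vec w_{k'}$ with $k'\ne k$, but does not fix $\vec w_k$.
\item[(d)] For every $t\in\{1,\dots,d\}^r$, the matrix $\vec X_t=\vec C+\sum_k\vec w_k\vec v_{kt_k}^{\top}$ lies in $\cX$.
\end{enumerate}
We claim that the sample of the $n=d^r$ partitions represented by the $\vec X_t$ has $H=1/n$.

Let $T$ be a sub-sample with $|T|\ge2$. By (a) and (b), for all $\vec P_t\in\Pi$,
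\[
\Big\lVert\sum_{t\in T}\vec P_t\vec X_t\Big\rVert^2=\Big\lVert\sum_{t\in T}\vec P_t\vec C\Big\rVert^2+\sum_{k,j}\norm{\vec v_{kj}}^2\,\Big\lVert\sum_{t\in T,\ t_k=j}\vec P_t\vec w_k\Big\rVert^2 .
\]
By the triangle inequality, the choice $\vec P_t=\vec I$ maximizes every term. Let $\vec A$ be the resulting sum. Some coordinate $k$ takes two values $j\ne j'$ on $T$. Choose instead $\vec P_t=\vec R_k$ if $t_k=j$ and $\vec P_t=\vec I$ otherwise, and call the resulting sum $\vec A'$. By (c), no term changes its value, so $\vec A'$ is optimal too.

Put $\lambda_j=\norm{\vec v_{kj}}^2\,|\{t\in T:t_k=j\}|>0$, and define $\lambda_{j'}>0$ in the same way. Then
\[
(\vec A-\vec A')\vec v_{kj}=\lambda_j(\vec w_k-\vec R_k\vec w_k),\qquad
\vec A\vec v_{kj'}=\vec A'\vec v_{kj'}=|T|\,\vec C\vec v_{kj'}+\lambda_{j'}\vec w_k .
\]
Using (b) and (c), we find
\[
\ip{\vec A\vec v_{kj}}{\vec A\vec v_{kj'}}-\ip{\vec A'\vec v_{kj}}{\vec A'\vec v_{kj'}}=\tfrac12\lambda_j\lambda_{j'}\norm{\vec w_k-\vec R_k\vec w_k}^2>0 .
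\]
Permuting the rows of $\vec A$ preserves the first inner product, so $\vec A'$ is not a row permutation of $\vec A$. By Lemma \ref{lem:mean}, $T$ has two different means. This proves the claim.

\step{2}
For the first assertion, take $r=\ell-1$ and $d=\lfloor m/r\rfloor$. Let the $\vec v_{kj}$ be distinct standard basis vectors, and let all entries of $\vec C$ be $1/\ell$. Put
\[
\vec w_k=\tfrac1k\vec 1_{\{1,\dots,k\}}-\tfrac1\ell\vec 1_{\{1,\dots,\ell\}},
\]
and let $\vec R_k$ exchange rows $k$ and $k+1$. Properties (a) and (c) are immediate. Property (b) holds because the entries of $\vec w_k$ sum to zero. The column of $\vec X_t$ selected by $\vec v_{kt_k}$ equals $\frac1k\vec 1_{\{1,\dots,k\}}$, and all unselected columns are uniform. This gives (d). It also shows that rows $a<c$ differ by $1/a>1/\ell$ in some entry, which gives the stated precision.

\step{3}
For the second assertion, let $q$ be the largest power of two with $q\le m/r$. Then $d=\lfloor m/(2r)\rfloor\le q-1$. The Sylvester--Hadamard matrix of order $q$ has $q-1$ pairwise orthogonal rows with entries $\pm1$ and sum zero. Choose $r$ disjoint blocks of $q$ data points. Let $\vec v_{kj}$ be the $j$-th of these rows on block $k$ and zero elsewhere. Let the columns of $\vec C$ be $\frac12\vec 1_{\{2k-1,2k\}}$ on block $k$ and $\vec 1_{\{\ell\}}$ outside the blocks. Put
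\[
\vec w_k=\tfrac12\big(\vec 1_{\{2k-1\}}-\vec 1_{\{2k\}}\big),
\]
and let $\vec R_k$ exchange rows $2k-1$ and $2k$. Property (a) is clear, (b) holds because $\vec C\vec v_{kj}=\vec 0$, and (c) holds because $2r<\ell$. Every column of $\vec X_t$ is a standard basis vector, so (d) holds and the partitions are hard. \qed

\subsection{Proof of Prop.~\ref{prop:align}}

\step{1}
The sample has $n=2^{m-1}$ members. The row differences of aligned representations are distinct vectors in $\{\pm1\}^m$ with non-negative inner products. So their Hamming distances are at most $m/2$. Kleitman's theorem \cite{Kleitman1966} states that a subset of $\{\pm1\}^m$ of Hamming diameter at most $2t<m$ has at most $\sum_{j\le t}\binom mj$ elements. For $t=m/4$, Hoeffding's inequality bounds this sum by $2^m\exp(-m/8)=2n\exp(-m/8)$.

\step{2}
Partitions within distance $\alpha_Z/4$ of $Z$ have representations $\vec X_i$ within that distance of a fixed $\vec Z\in Z$. For $\vec P\ne\vec I$, the triangle inequality gives
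\[
\norm{\vec X_i-\vec P\vec X_j}\ge\alpha_Z/2\ge\norm{\vec X_i-\vec X_j}.
\]
So these partitions form an alignable sub-sample, and Part 1 bounds $h^*$. \qed

\end{document}
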